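\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for Fair Vertical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Training a fair model in vertical federated learning (VFL) leads to a nonconvex-concave min-max problem. Liu et al.\ gave an asynchronous descent ascent algorithm for it, and their main theorem bounds the number of communication rounds needed to reach a $\delta$-stationary point by $\mathcal{O}(\delta^{-4})$. We give a short, self-contained proof of this bound under the same parameter schedule. The proof follows the dual iterate before it is projected. The displacement of that point bounds the gain from an ascent step, bounds the dual stationarity gap, and satisfies a scalar contraction inequality. Two summations then finish the argument. We also state the hypotheses that the original proof uses implicitly, resolve a mismatch in its dual step size, and show by examples that the theorem fails without these corrections.
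\end{abstract}

\begin{IEEEkeywords}
vertical federated learning, min-max optimization, gradient descent ascent, normal map
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In vertical federated learning (VFL), several parties hold different features of the same individuals and train one model without pooling their data. When the model is used for decisions such as lending, one also wants it to treat protected groups alike. Liu et al.~\cite{liu2021} impose this as a constraint and solve the resulting Lagrangian problem with an asynchronous algorithm. In each round the parties take varying numbers of local gradient steps, and a server takes one regularized, projected ascent step on the multipliers. Their main result~\cite[Theorem~2]{liu2021} is that $\mathcal{O}(\delta^{-4})$ rounds suffice to find a $\delta$-stationary point.

Two things make this result hard to prove. First, the parties work with stale copies of each other's parameters. Second, the ascent step raises the objective, and this increase must be paid for by primal progress while the regularization tends to zero. The projection adds to the second difficulty: when a multiplier is cut off at zero, the length of its step no longer controls the increase.

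Our approach is to measure the dual step \emph{before} the projection. Write the multiplier as $\lambda^{(t)}=[z^{(t)}]_+$. Then $\|z^{(t+1)}-z^{(t)}\|$ controls both the increase of the objective and the dual stationarity gap. Moreover, $z^{(t+1)}$ is the image of $z^{(t)}$ under a slowly varying contraction, so the triangle inequality gives a recursion for this same quantity.

The paper has three contributions. First, we prove the theorem of~\cite{liu2021} from two short lemmas. The proof does not serialize the local updates, construct a Lyapunov function, or use the inner maximizer. Second, the proof bounds the average squared gap, and it covers a range of dual step sizes. Finally, we show that the printed statement needs the corrections that its own proof assumes. In particular, it is false with the dual step size as printed.

Section~\ref{sec:related} discusses earlier proofs, and Section~\ref{sec:problem} recalls the problem and the algorithm. Section~\ref{sec:analysis} states the theorem, Section~\ref{sec:examples} examines its hypotheses, and Section~\ref{sec:conclusion} concludes. The whole convergence proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. Appendix~\ref{app:example} verifies a counterexample and is not used in that proof.

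\section{Related Works}\label{sec:related}

We first describe the two established ways of proving such bounds, and then the sources of the ideas used here.

\subsection{Convergence Proofs for Descent Ascent}

The first way works with differences of iterates. Lu et al.~\cite{lu2020} combined vanishing dual regularization with shrinking primal steps, and Xu et al.~\cite{xu2023} obtained the $\mathcal{O}(\delta^{-4})$ rate for alternating projected gradient steps. The proof in~\cite{liu2021} adapts that of~\cite{xu2023}. It orders all local updates in a single sequence, combines the variational inequalities of consecutive projections, and splits the resulting inner product into three terms. It does this once to bound the ascent and again to build a Lyapunov function with four correction terms. Lemma~\ref{lem:dual} below replaces both computations.

The second way works with the value function $\max_\lambda f(\theta,\lambda)$ and the distance from the dual iterate to the maximizer~\cite{lin2020,bot2023}. Tapia-Riera et al.~\cite{tapia2026} recently shortened this argument for strongly concave problems with a fixed modulus. Li et al.~\cite{li2026} analyzed the regularized method on a bounded dual domain through a potential built from the value function, and showed that $\delta^{-4}$ is tight for their constant regularization. Both papers treat one synchronous primal step per round. This route rests on regularity results for the maximizer and the value function, and in our setting it would also have to account for changing regularization and stale gradients. Our proof evaluates $f$ only along the run of the algorithm and needs none of those regularity results.

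\subsection{Residuals and Normal Maps}

The closest antecedent of our argument is the work of Doan~\cite{doan2021}. He studies continuous-time descent ascent for unconstrained, strongly concave problems through the objective and the squared dual gradient. Our quantity $u_t$ plays the role of that gradient for a projected, discrete-time method. It is the norm of Robinson's normal map~\cite{robinson1992}. In minimization, Ouyang and Milzarek~\cite{ouyang2021} pair the objective with the squared normal map, and Qiu et al.~\cite{qiu2023} write proximal gradient steps in terms of the point before the proximal operation.

Bounding summed dual errors by summed primal progress is also how the proofs in~\cite{lin2020,tapia2026} conclude. Our treatment of stale gradients is a drift estimate of the kind common in analyses of local updates, e.g.,~\cite{fedbcd}. The contraction property of a gradient step is classical. What we add is the observation that the normal map residual alone carries the entire dual analysis of the algorithm in~\cite{liu2021}.

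\section{Problem Formulation}\label{sec:problem}

This section recalls the setting of~\cite{liu2021}. We omit the message protocol, since it does not affect the iterates.

\subsection{Fair VFL as a Min-max Problem}

There are $K$ parties, and party $k$ owns the block $\theta_k$ of the parameter $\theta=[\theta_1;\ldots;\theta_K]\in\mathbb{R}^m$. A sample $(X_i,y_i)$ has loss $l(X_i^T\theta,y_i)$. Let $\mathcal{L}(\theta)$ be the average loss plus regularizers. Let $D(\theta)$ be the average loss on the positive samples of group $a$ minus that on the positive samples of group $b$. Minimizing $\mathcal{L}$ under the fairness constraint $|D|\le\varepsilon$ of~\cite{donini2018} amounts to $\min_\theta\max_{\lambda\in\mathbb{R}^2_+}f(\theta,\lambda)$, where
\begin{equation}\label{eq:lagrangian}
f(\theta,\lambda)=\mathcal{L}(\theta)+\lambda_1(D(\theta)-\varepsilon)-\lambda_2(D(\theta)+\varepsilon).
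\end{equation}
Like the analysis in~\cite{liu2021}, ours allows any $f$ that is concave in $\lambda$.

\subsection{The Asynchronous Algorithm}

Put $\tilde f_t(\theta,\lambda)=f(\theta,\lambda)-\frac{c_t}{2}\|\lambda\|^2$. The algorithm starts from any $(\theta^{(1)},\lambda^{(1)})\in\mathbb{R}^m\times\mathbb{R}^2_+$. In round $t\ge1$, each party $k$ sets $x=\theta_k^{(t)}$ and performs the update
\begin{equation}\label{eq:primal}
x\leftarrow x-\eta_t^{-1}\nabla_k f\big([\theta_1^{(t)};\ldots;\theta_{k-1}^{(t)};x;\theta_{k+1}^{(t)};\ldots;\theta_K^{(t)}],\lambda^{(t)}\big)
\end{equation}
$q_k(t)$ times. The result is $\theta_k^{(t+1)}$. The server then computes
\begin{equation}\label{eq:dual}
z^{(t+1)}=\lambda^{(t)}+s\nabla_\lambda\tilde f_t(\theta^{(t+1)},\lambda^{(t)}),\qquad
\lambda^{(t+1)}=[z^{(t+1)}]_+,
\end{equation}
where $s>0$ is the dual step size and $[\cdot]_+$ is the coordinatewise positive part. We set $z^{(1)}=\lambda^{(1)}$.

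\begin{assumption}\label{as:async}
The counts satisfy $1\le q_k(t)\le Q$ for all $k$ and $t$, and are otherwise arbitrary.
\end{assumption}

\section{Convergence Analysis}\label{sec:analysis}

We use the smoothness assumption of~\cite{liu2021}. As in the explicit bound given there, $L_{12}$ is taken to be positive.

\begin{assumption}\label{as:smooth}
The function $f$ is $C^1$ on $\mathbb{R}^m\times\mathbb{R}^2_+$ and concave in $\lambda$. The gradient $\nabla_\theta f$ is $L$-Lipschitz in $\theta$. The gradient $\nabla_\lambda f$ is $L_\lambda$-Lipschitz in $\lambda$ and $L_{12}$-Lipschitz in $\theta$.
\end{assumption}

The constant $L$ is needed only at the multipliers $\lambda^{(t)}$ that actually occur. This is useful for~\eqref{eq:lagrangian}, where a constant valid for every $\lambda$ exists only if $D$ is affine. The next assumption says that two quantities in the $\mathcal{O}$-constant of~\cite{liu2021} are finite.

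\begin{assumption}\label{as:finite}
We have $\sigma:=\sup_t\|\lambda^{(t)}\|<\infty$ and $\underline f:=\inf_t f(\theta^{(t)},\lambda^{(t)})>-\infty$.
\end{assumption}

For a parameter $\beta>0$, the stationarity gap and the hitting time of~\cite{liu2021} are
\begin{equation}\label{eq:gap}
\nabla G_t=\begin{pmatrix}\eta_t(\theta^{(t)}-\theta^{(t+1)})\\[2pt]
\frac1\beta\big(\lambda^{(t)}-[\lambda^{(t)}+\beta\nabla_\lambda f(\theta^{(t)},\lambda^{(t)})]_+\big)\end{pmatrix},
\qquad T(\delta)=\min\{t:\|\nabla G_t\|\le\delta\}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:proof}, with explicit constants.

\begin{theorem}[Convergence Guarantee]\label{thm:main}
Let Assumptions~\ref{as:async}--\ref{as:finite} hold. Let $c_t=\beta t^{-1/4}/2$ and $\tau>8$, and let $\eta_t=\mathcal{O}(\sqrt t)$ satisfy
\begin{equation}\label{eq:eta}
\eta_t\ge\underline\eta_t:=\frac{L^2(KQ+2)(KQ-1)+2(L+1)}{4}+\frac{L_{12}^2KQ(1+32\tau\sqrt t)}{2\beta}.
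\end{equation}
If $\beta\ge L_\lambda$ and $s=1/\beta$, then $T(\delta)=\mathcal{O}(\delta^{-4})$. More generally, this conclusion holds for every dual step size with
\begin{equation}\label{eq:s}
sL_\lambda\le1\qquad\text{and}\qquad\tau K\beta s\ge8.
\end{equation}
\end{theorem}

The case $s=1/\beta$ is Theorem~2 of~\cite{liu2021} as it is proved there. It differs from the printed statement in three respects.

\paragraph{Finiteness} The explicit form of the result~\cite[Theorem~3]{liu2021}, which is presented as equivalent, contains $\max_t\|\lambda^{(t)}\|$ and the global minimum of $f$. Assumption~\ref{as:finite} asks for less, since it bounds $f$ only along the iterates.

\paragraph{Growth of $\eta_t$} The printed statement has only the lower bound~\eqref{eq:eta}, but its proof takes $\eta_t$ of order $\sqrt t$. Our explicit bound holds for all $\eta_t\ge\underline\eta_t$. The growth condition serves only to read off the rate.

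\paragraph{Dual step size} The algorithm in~\cite{liu2021} is printed with $s=\beta$. Its analysis starts from the inequality
\[
\big\langle\nabla_\lambda\tilde f_{t-1}(\theta^{(t)},\lambda^{(t-1)})-\beta(\lambda^{(t)}-\lambda^{(t-1)}),\ \hat\lambda-\lambda^{(t)}\big\rangle\le0\qquad(\hat\lambda\in\mathbb{R}^2_+),
\]
which describes the step $s=1/\beta$. For the Lagrangian~\eqref{eq:lagrangian} we may take $L_\lambda=0$, so~\eqref{eq:s} also covers the printed step $s=\beta$ whenever $\tau K\beta^2\ge8$. The mismatch does not matter for the gap: our bound holds with any positive number in place of $\beta$ in~\eqref{eq:gap}.

\section{Counterexamples}\label{sec:examples}

None of these three points can be ignored. In each example below the blocks are scalar, $Q=1$, the algorithm starts at zero, and $T(\delta)=\infty$ for small $\delta$. The first three use~\eqref{eq:lagrangian} with $\varepsilon>0$.

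\begin{enumerate}
\item \emph{No bound on $\underline f$.} If $\mathcal{L}=\theta_1$ and $D=0$, then $\lambda^{(t)}=0$ and $\|\nabla G_t\|=1$.
\item \emph{No bound on $\sigma$.} If $\mathcal{L}=0$ and $D=2\varepsilon$, then $f\ge0$ along the iterates and $\|\nabla G_t\|=\varepsilon$.
\item \emph{No bound on $\eta_t$.} If $\mathcal{L}=\frac12(\theta_1-1)^2$, $D=0$ and $\sum_t\eta_t^{-1}\le\frac12$, then $\theta_1^{(t)}\in[0,\frac12]$ and $\|\nabla G_t\|\ge\frac12$.
\item \emph{The step $s=\beta$.} If $f=-(\lambda_1-1)^2$ and $s=\beta=L_\lambda=2$, then $\lambda_1^{(t)}$ alternates between $0$ and $4$, and $\|\nabla G_t\|=2$.
\end{enumerate}

The last example is not a Lagrangian. The printed step fails for Lagrangians too, so the second condition in~\eqref{eq:s} cannot be dropped either. We prove this in Appendix~\ref{app:example}.

\begin{proposition}\label{prop:example}
Fix $\tau>8$, and take $s=\beta$, $c_t=\beta t^{-1/4}/2$ and $\eta_t=\underline\eta_t$. If $\beta$ is small enough and $Q$ is large enough, there are a two-party fair VFL problem with $\mathcal{L}$ bounded below and a run from zero such that Assumptions~\ref{as:async}--\ref{as:finite} hold with $L_\lambda=0$, but $\|\nabla G_t\|\ge\frac12$ for all $t$.
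\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The $\mathcal{O}(\delta^{-4})$ guarantee for fair VFL follows from a descent estimate for the local steps and three elementary properties of the unprojected dual iterate. Like the original proof, ours assumes that the multipliers stay bounded. It would be useful to find conditions on the data that guarantee this for the logistic loss.

\appendices

\section{Supporting Lemmas and Their Proofs}\label{app:lemmas}

Assumptions~\ref{as:async}--\ref{as:finite} are in force and $c_t=\beta t^{-1/4}/2$. We measure the primal and dual movement in round $t$ by
\[
p_t=\|\theta^{(t+1)}-\theta^{(t)}\|,\qquad u_t=\|z^{(t+1)}-z^{(t)}\|/s,
\]
and we put $\gamma_t=\eta_t/(4Q)$. Since $[\cdot]_+$ is nonexpansive,
\begin{equation}\label{eq:nonexp}
\|\lambda^{(t+1)}-\lambda^{(t)}\|\le su_t.
\end{equation}

\begin{lemma}[Primal Step]\label{lem:primal}
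If $\eta_t\ge\frac43QL$, then $f(\theta^{(t+1)},\lambda^{(t)})\le f(\theta^{(t)},\lambda^{(t)})-\gamma_tp_t^2$.
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_q$ be the increments made by party $k$ in~\eqref{eq:primal}, and let $S=\sum_j\|v_j\|$. The vector $-\eta_tv_j$ is the value of $\nabla_kf(\cdot,\lambda^{(t)})$ at a point within $\sum_{i<j}\|v_i\|$ of $\theta^{(t)}$. Hence
\[
\Big\langle\nabla_kf(\theta^{(t)},\lambda^{(t)}),\sum_jv_j\Big\rangle
\le-\eta_t\sum_j\|v_j\|^2+L\sum_{i<j}\|v_i\|\|v_j\|
\le-\Big(\frac{\eta_t}{Q}-\frac L2\Big)S^2.
\]
Use $S\ge\|\theta_k^{(t+1)}-\theta_k^{(t)}\|$, sum over $k$, and add the Taylor remainder, which is at most $Lp_t^2/2$. The change in $f$ is then at most $-(\eta_t/Q-L)p_t^2\le-\gamma_tp_t^2$.
\end{proof}

\begin{lemma}[Dual Step]\label{lem:dual}
For every $t\ge1$,
\begin{align}
\tilde f_t(\theta^{(t+1)},\lambda^{(t+1)})&\le\tilde f_t(\theta^{(t+1)},\lambda^{(t)})+su_t^2,\label{eq:ascent}\\
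\|\nabla G_t\|^2&\le\eta_t^2p_t^2+(u_t+L_{12}p_t+c_t\sigma)^2.\label{eq:gapbound}
\end{align}
If $t\ge2$, $sL_\lambda\le1$ and $sc_t\le\frac12$, then also
\begin{equation}\label{eq:contract}
u_t\le(1-sc_t)u_{t-1}+e_t,\qquad\text{where }e_t=L_{12}p_t+(c_{t-1}-c_t)\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $g=\nabla_\lambda\tilde f_t(\theta^{(t+1)},\lambda^{(t)})$ and $w=(z^{(t)}-\lambda^{(t)})/s$. By~\eqref{eq:dual}, $u_t=\|g-w\|$. The coordinates of $w$ are nonpositive, and they vanish wherever $\lambda^{(t)}$ is positive. Together with~\eqref{eq:nonexp}, this gives
\[
\langle g,\lambda^{(t+1)}-\lambda^{(t)}\rangle\le\langle g-w,\lambda^{(t+1)}-\lambda^{(t)}\rangle\le su_t^2,
\]
and~\eqref{eq:ascent} follows by concavity. It also gives $\lambda^{(t)}=[\lambda^{(t)}+\beta w]_+$. So the second block of $\nabla G_t$ has norm at most $\|w-\nabla_\lambda f(\theta^{(t)},\lambda^{(t)})\|\le u_t+L_{12}p_t+c_t\sigma$, which proves~\eqref{eq:gapbound}.

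For~\eqref{eq:contract}, put $\alpha=1-sc_t\ge\frac12$ and $H(\lambda)=\alpha\lambda+s\nabla_\lambda f(\theta^{(t+1)},\lambda)$. The map $H$ is $\alpha$-Lipschitz. For the Lagrangian this is immediate, because $\nabla_\lambda f$ does not depend on $\lambda$. If $f$ is $C^2$ in $\lambda$, the Jacobian of $H$ is symmetric with spectrum in $[\alpha-1,\alpha]\subseteq[-\alpha,\alpha]$. The general case follows by averaging $f(\theta^{(t+1)},\lambda+y)$ against a smooth density on $y\in(0,\epsilon)^2$ and letting $\epsilon\to0$. Now $z^{(t+1)}=H(\lambda^{(t)})$, while $\|H(\lambda^{(t-1)})-z^{(t)}\|\le se_t$ by~\eqref{eq:dual}. Therefore $su_t\le\alpha\|\lambda^{(t)}-\lambda^{(t-1)}\|+se_t$, and~\eqref{eq:nonexp} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

If $s=1/\beta$ and $\beta\ge L_\lambda$, then~\eqref{eq:s} holds, so it suffices to work under~\eqref{eq:s}. Choose $t_0\ge1$ such that
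\begin{equation}\label{eq:t0}
\eta_t\ge\tfrac43QL,\qquad sc_t\le\tfrac12,\qquad c_{t+1}^{-1}-c_t^{-1}\le\tfrac s2\qquad\text{for all }t\ge t_0.
\end{equation}
This is possible because $\eta_t\to\infty$, $c_t\to0$ and $c_{t+1}^{-1}-c_t^{-1}\le t^{-3/4}/(2\beta)$. When $s=1/\beta$ and $K\ge2$ one can take $t_0=1$, since then $\underline\eta_t\ge L^2Q^2+\frac12\ge\sqrt2\,QL$. Define
\[
E_1=f(\theta^{(t_0)},\lambda^{(t_0)})-\underline f+\frac{\sigma^2}{2s},\qquad
E_2=\frac{2u_{t_0}^2}{c_{t_0}}+\frac{\sigma^2}{2s},\qquad E=E_1+E_2.
\]

\begin{theorem}[Explicit form of Theorem~\ref{thm:main}]\label{thm:explicit}
Under Assumptions~\ref{as:async}--\ref{as:finite}, \eqref{eq:eta} and~\eqref{eq:s}, every $N\ge t_0$ satisfies
\begin{equation}\label{eq:explicit}
\sum_{t=t_0}^N\|\nabla G_t\|^2\le8QE\max_{t\le N}\eta_t+\frac{7E}{s}+\frac32\beta^2\sigma^2\sqrt N.
\end{equation}
\end{theorem}

If $\eta_t=\mathcal{O}(\sqrt t)$, the right side is at most $C\sqrt N$ for a constant $C$. For $N\ge2t_0$, some term on the left is then at most $2C/\sqrt N$. Hence $T(\delta)\le\max\{2t_0,\lceil4C^2\delta^{-4}\rceil\}$, which is Theorem~\ref{thm:main}.

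\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Since $\sqrt t=\beta^2/(4c_t^2)$, conditions~\eqref{eq:eta} and~\eqref{eq:s} give
\begin{equation}\label{eq:gamma}
\gamma_t\ge\frac{\tau K\beta L_{12}^2}{c_t^2}\ge\frac{8L_{12}^2}{sc_t^2}.
\end{equation}
We show that the sums $A=\sum_{t=t_0}^N\gamma_tp_t^2$ and $B=\sum_{t=t_0}^Nsu_t^2$ bound each other.

By Lemma~\ref{lem:primal} and~\eqref{eq:ascent},
\[
\tilde f_{t+1}(\theta^{(t+1)},\lambda^{(t+1)})\le\tilde f_t(\theta^{(t)},\lambda^{(t)})-\gamma_tp_t^2+su_t^2+\frac{c_t-c_{t+1}}{2}\sigma^2.
\]
Sum over $t_0\le t\le N$. The last value on the left is at least $\underline f-c_{N+1}\sigma^2/2$, and $c_{t_0}\le1/s$, so
\begin{equation}\label{eq:AB}
A\le B+E_1.
\end{equation}

For $t>t_0$, the right side of~\eqref{eq:contract} is a convex combination of $u_{t-1}$ and $e_t/(sc_t)$. Hence $u_t^2\le(1-sc_t)u_{t-1}^2+e_t^2/(sc_t)$. Divide by $c_t$, and use~\eqref{eq:t0}, \eqref{eq:gamma} and $c_{t-1}/c_t-1\le\frac1{4(t-1)}$:
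\[
\frac{u_t^2}{c_t}-\frac{u_{t-1}^2}{c_{t-1}}+\frac s2u_{t-1}^2\le\frac{e_t^2}{sc_t^2}\le\frac{\gamma_tp_t^2}{4}+\frac{\sigma^2}{8s(t-1)^2}.
\]
Sum over $t_0<t\le N$. Since $1/c_N\ge s/2$ and $\sum_{j\ge1}j^{-2}\le2$, we get
\begin{equation}\label{eq:BA}
B\le A/2+E_2.
\end{equation}

Inequalities~\eqref{eq:AB} and~\eqref{eq:BA} give $A\le2E$ and $B\le2E$. Finally, \eqref{eq:gamma} and $sc_t\le\frac12$ give $L_{12}^2\le\gamma_t/(32s)$, so~\eqref{eq:gapbound} yields
\[
\|\nabla G_t\|^2\le\Big(4Q\eta_t+\frac{3}{32s}\Big)\gamma_tp_t^2+3u_t^2+3c_t^2\sigma^2.
\]
Summing, with $\sum_{t\le N}c_t^2\le\beta^2\sqrt N/2$, proves~\eqref{eq:explicit}.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

The two parties will take turns being fast, which keeps the multiplier oscillating.

\textbf{The instance.} Take the positive samples $(\frac12,\frac12)$ in group $a$ and $(-\frac12,-\frac12)$ in group $b$, the negative sample $(-1,-2)$, and no regularizers. Let $l(x,1)=x$ and $l(x,-1)=3\psi(x)$, where $\psi(x)=x$ for $x\ge-M$ and $\psi(x)=e^{x+M}-M-1$ otherwise. Then $D=\theta_1+\theta_2$, and $\mathcal{L}=\psi(-\theta_1-2\theta_2)$ is bounded below. Assumption~\ref{as:smooth} holds with $L=5$, $L_\lambda=0$ and $L_{12}=2$, for all $M$ and $\varepsilon$. Thus $\eta_t\sim128\tau Q\sqrt t/\beta$.

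We construct a run with $\psi(x)=x$ along which $D\ge0$, $\lambda$ is bounded, and $-\theta_1-2\theta_2$ is bounded below. This suffices: Assumption~\ref{as:finite} then holds, and for large $M$ the run evaluates $\psi$ only on its linear part. While $D\ge0$, we have $\lambda_2=0$. Round $t$ adds $q_k(t)(k-\lambda_1^{(t)})/\eta_t$ to $\theta_k$, so
\[
\|\nabla G_t\|\ge\max_{k=1,2}|k-\lambda_1^{(t)}|\ge\tfrac12.
\]

\textbf{Resets.} Call $r$ a \emph{reset} if $\lambda^{(r)}=0$ and $0\le\varepsilon-D(\theta^{(r)})\le3Q/\eta_r$. Suppose that $\lambda^{(t)}=0$ and $0\le D(\theta^{(t)})\le\varepsilon$, but $t$ is not a reset. Round $t$ raises $D$ by an amount in $[3/\eta_t,3Q/\eta_t]$, so these conditions persist. Since $\sum_t1/\eta_t=\infty$, a reset eventually occurs. In particular there is a first reset, and taking $\varepsilon$ large makes it as late as we wish.

\textbf{One cycle.} From a reset $r$, put $h=(\beta Q/\eta_r)^{1/2}$. In round $r+j$, choose $(q_1,q_2)=(1,Q)$ while $jh<3\pi/2$, and then $(Q,1)$ until the next reset. In the variables $(X_j,Y_j)=\frac\beta h(\theta^{(r+j)}-\theta^{(r)})$ and $\mu_j=\lambda_1^{(r+j)}$, the algorithm reads
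\begin{gather*}
X_{j+1}=X_j+h\frac{\eta_r}{\eta_{r+j}}\frac{q_1}{Q}(1-\mu_j),\qquad
Y_{j+1}=Y_j+h\frac{\eta_r}{\eta_{r+j}}\frac{q_2}{Q}(2-\mu_j),\\
\mu_{j+1}=\big[\mu_j+h(X_{j+1}+Y_{j+1}-\kappa_j\mu_j-\rho)\big]_+,
\end{gather*}
where $0\le\rho\le3h$ and $\kappa_j=\beta c_{r+j}/h$. As $r\to\infty$, we have $h\to0$, $0\le\kappa_j\le\beta\sqrt{32\tau}+o(1)$, and $\eta_r/\eta_{r+j}\to1$ uniformly for bounded $jh$.

This is a perturbed projected Euler scheme for
\[
X'=\chi(1-\mu),\qquad Y'=(1-\chi)(2-\mu),\qquad\mu'=X+Y\quad\text{(projected onto $\mu\ge0$)},
\]
where $\chi$ switches from $0$ to $1$ at time $3\pi/2$. The solution $(X,Y,\mu)$ from the origin consists of three consecutive arcs:
\begin{align*}
&(0,\ 2\sin\xi,\ 2-2\cos\xi),&&0\le\xi\le3\pi/2,\\
&(2-\sin\xi-2\cos\xi,\ -2,\ 1+\cos\xi-2\sin\xi),&&0\le\xi\le\arcsin\tfrac45,\\
&(\xi,\ -2,\ 0),&&0\le\xi\le1.
\end{align*}
Let $J$ be the last index for which $Jh$ lies in the time span of this path. Let $d_j$ be the distance from $(X_j,Y_j,\mu_j)$ to the path at time $jh$. The path satisfies the unperturbed scheme with error $\mathcal{O}(h^2)$ per step, except for errors $\mathcal{O}(h)$ at the two junctions. The vector fields are affine and the projection is nonexpansive, so away from the junctions
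\[
d_{j+1}\le(1+C'h)d_j+C'h\big(\beta+1/Q+o(1)\big),
\]
where $C'$ depends only on $\tau$ for $\beta\le1$. Gronwall's inequality gives $d_j\le\frac1{10}$ for all $j\le J$, provided $\beta$ and $1/Q$ are small and $r$ is large.

On the third arc we therefore have $\mu_j\le\frac1{10}$ and $X_j+Y_j\le-\frac45$. So $\mu_j$ drops by at least $\frac45h$ per round until it is zero, and $\mu_J=0$. At that point $D<\varepsilon$, so another reset follows. Until then, $X+Y$ increases from at least $-\frac32$ to at most $3h\le\frac12$, and $Y$ receives the fraction $2/(Q+2)$ of this increase. For $Q\ge3$, the new reset thus has $Y\le-1$ and $X+Y\le\frac12$. Over the cycle, $-\theta_1-2\theta_2$ changes by $\frac h\beta(-X-2Y)>0$.

Throughout the cycle, $|X_j|$, $|Y_j|$ and $\mu_j$ are at most $5$. Hence $D\ge\varepsilon-3Q/\eta_r-10h/\beta\ge0$ for large $\varepsilon$, and $-\theta_1-2\theta_2$ stays within $15h/\beta$ of its value at $r$. Repeating the cycle forever gives the required run. \hfill$\square$

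\end{document}
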